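\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short convergence proof for primal-dual splitting\\ with two relaxation parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Banert, Ringh, Adler, Karlsson and \"Oktem for a primal-dual solver whose primal and dual variables are relaxed by different amounts. The idea is to look first at the diagonal linear map that remains when both resolvents are replaced by zero. The step-size bound of the theorem says exactly that this map strictly decreases a certain quadratic form. This one fact implies both that the form is positive definite and that the full iteration is nonexpansive with respect to it. We obtain all assertions of the theorem, in arbitrary real Hilbert spaces and for the whole range of parameters. From monotone operator theory we use only the existence of resolvents.
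\end{abstract}

\section{Introduction}
The optimality conditions of nonsmooth convex problems $\min_x\,[F(x)+G(Lx)]$, such as those of variational imaging, lead to the task of finding $(\bar x,\bar y)\in\X\times\Y$ with
\begin{equation}\label{eq:problem}
  -L^*\bar y\in A\bar x \quad\text{and}\quad L\bar x\in B^{-1}\bar y.
\end{equation}
Throughout, $\X$ and $\Y$ are real Hilbert spaces, $L\colon\X\to\Y$ is bounded and linear, and $A\colon\X\rightrightarrows\X$ and $B\colon\Y\rightrightarrows\Y$ are maximally monotone. In order to learn solver parameters from data without losing convergence, Banert, Ringh, Adler, Karlsson and \"Oktem \cite{banert} extended the primal-dual hybrid gradient (PDHG) method \cite{cp} by two independent relaxation parameters. Their main result \cite[Theorem~3.1]{banert} shows that the new scheme solves \eqref{eq:problem} under an explicit bound on the step sizes.

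The difficulty is that, for unequal relaxation parameters, the usual reading of PDHG as a relaxed proximal point method \cite{heyuan} no longer applies directly. The proof in \cite{banert} therefore works with two quadratic forms, one for the distance to a solution and one for its decrease. It links them by a long expansion, and it proves their positivity by four completions of squares and a lemma comparing two step-size bounds. Weak cluster points are then identified by means of a closedness result from \cite{acs}.

The aim of this paper is to replace these steps by one observation. Let $R$ be the iteration map with both resolvents set to zero; it multiplies each variable by a number in $(-1,1)$. If $Q$ denotes the first quadratic form, then the second one is $Q-Q\circ R$. With this, the long expansion becomes the binomial formula. Moreover, if $Q$ decreases along the orbits of $R$, then it is automatically positive, because these orbits tend to zero. All that has to be checked about the step sizes is the sign of one $2\times2$ determinant. Since the resulting estimate holds between any two points, it also identifies the cluster points.

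Several general frameworks offer other routes to the theorem. The closest are the prediction-correction analysis of He, Ma and Yuan \cite{hmy}, of which a compact account is given by Xue \cite[Section~2.2]{xue}, and the hybrid proximal extragradient method of Solodov and Svaiter \cite{ss}, applied to primal-dual schemes in \cite{shen}. For nonsymmetric preconditioners in Hilbert spaces, see \cite{lp,giselsson}. These frameworks take the positivity of the metric as a hypothesis, to be verified in addition to a descent condition. In infinite dimensions, they identify cluster points through the weak-strong closedness of maximally monotone graphs, so that one also needs the maximality of the coupled operator behind \eqref{eq:problem}. The proof below needs no second verification and no such closedness or maximality result, and it does not invoke any convergence theorem. The doubly relaxed method of \cite{nag} is a different scheme, in which the two variables share one relaxation parameter.

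The individual ingredients are not ours. The form $Q$, up to a factor, and the pairing of $x_n$ with $y_{n+1}$ are taken from \cite{banert}. Writing a primal-dual step as a single inclusion goes back to \cite{heyuan}, and the expansion \eqref{eq:binomial} is the one underlying the method of \cite{ss}. Deducing the positivity of $Q$ from that of $Q-Q\circ R$ is the classical argument associated with Stein's stability criterion \cite{stein}, and the passage to weak convergence is Opial's \cite{opial}. Our contribution is to recognize the role of $R$ in this scheme, which allows these pieces to be joined with almost no calculation.

Section~\ref{sec:background} fixes the notation. In Section~\ref{sec:solver} we state and prove the theorem, and in Section~\ref{sec:convex} we show that the Lagrangian estimate of \cite{banert} follows from the same argument.

\section{Background}\label{sec:background}
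Let $\mu\ge0$. A set-valued operator $T$ on a real Hilbert space is \emph{$\mu$-monotone} if
\[
  \ip{u-u'}{p-p'}\ge\mu\norm{p-p'}^2\quad\text{whenever } u\in Tp \text{ and } u'\in Tp'.
\]
It is \emph{monotone} if this holds with $\mu=0$, \emph{strongly monotone} if it holds with some $\mu>0$, and \emph{maximally monotone} if it is monotone and has no proper monotone extension. In the last case $T^{-1}$ is maximally monotone too, and for $\tau>0$ the \emph{resolvent} $J^\tau_T=(\Id+\tau T)^{-1}$ is single-valued and everywhere defined \cite[Chapter~23]{bc}. By definition,
\begin{equation}\label{eq:resolvent}
  p=J^\tau_T(x)\quad\iff\quad \frac{x-p}{\tau}\in Tp.
\end{equation}

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. By a \emph{weak cluster point} of a sequence we mean the weak limit of a subsequence. A bounded sequence has at least one weak cluster point, and it converges weakly if it has only one. If $u_n\to u$ and $v_n\rightharpoonup v$, then $\ip{u_n}{v_n}\to\ip uv$. The space $\Z=\X\times\Y$ carries the usual product inner product.

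\section{The solver and its convergence}\label{sec:solver}
The scheme under study is \cite[Algorithm~3.2]{banert}, whose parameters $a_{21}$ and $c_{21}$ we call $a$ and $c$. Given $\sigma,\tau,a,c>0$ and arbitrary $x_0,x_1,p_0\in\X$ and $y_1\in\Y$, it computes for $n\ge1$
\begin{equation}\label{eq:scheme}
\begin{aligned}
  q_n&=J^\sigma_{B^{-1}}\Bigl(y_n+\sigma L\bigl(p_{n-1}+\tfrac ca(p_{n-1}-x_{n-1})\bigr)\Bigr),\\
  y_{n+1}&=y_n+a(q_n-y_n),\\
  p_n&=J^\tau_A(x_n-\tau L^*y_{n+1}),\\
  x_{n+1}&=x_n+c(p_n-x_n).
\end{aligned}
\end{equation}

\subsection{Fixed-point formulation}
For $z=(x,y)\in\Z$, let $Wz=(p,q)$, where
\begin{equation}\label{eq:W}
  p=J^\tau_A(x-\tau L^*y),\qquad
  q=J^\sigma_{B^{-1}}\Bigl(y+\sigma L\bigl(p+\tfrac ca(p-x)\bigr)\Bigr),
\end{equation}
and put
\[
  Rz=\bigl((1-c)x,\,(1-a)y\bigr),\qquad Sz=Wz+R(z-Wz).
\]
In terms of $z_n=(x_n,y_{n+1})$, the scheme \eqref{eq:scheme} gives
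\[
  Wz_n=(p_n,q_{n+1})\quad\text{and}\quad Sz_n=z_{n+1}\qquad(n\ge1).
\]
Since $z-Sz=\bigl(c(x-p),\,a(y-q)\bigr)$, the maps $S$ and $W$ have the same fixed points. By \eqref{eq:resolvent} and \eqref{eq:W}, these are exactly the solutions of \eqref{eq:problem}.

\subsection{Convergence analysis}
\begin{theorem}[{\cite[Theorem~3.1]{banert}}]\label{thm:main}
Suppose that \eqref{eq:problem} has a solution. Let $0<a<2$, $0<c<2$ and $\sigma,\tau>0$ satisfy
\begin{equation}\label{eq:bound}
  \sigma\tau\norm L^2<\frac{a^2(2-a)(2-c)}{(a+c-ac)^2}.
\end{equation}
Then the sequences generated by \eqref{eq:scheme} have the following properties.
\begin{enumerate}[(a)]
\item The series $\sum_n\norm{x_n-p_n}^2$ and $\sum_n\norm{x_n-x_{n+1}}^2$ converge.
\item The series $\sum_n\norm{y_n-q_n}^2$ and $\sum_n\norm{y_n-y_{n+1}}^2$ converge.
\item The pairs $(x_n,y_n)$ converge weakly to a solution of \eqref{eq:problem}.
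\item If $A$ is strongly monotone, then all solutions have the same first component $\bar x$, and $\sum_n\norm{p_n-\bar x}^2<\infty$, so that $p_n\to\bar x$. If $B^{-1}$ is strongly monotone, then all solutions have the same second component $\bar y$, and $\sum_n\norm{q_{n+1}-\bar y}^2<\infty$, so that $q_n\to\bar y$.
\end{enumerate}
\end{theorem}

Note that $a+c-ac=1-(1-a)(1-c)>0$. For $a=c$, the scheme is relaxed PDHG and \eqref{eq:bound} is the familiar condition $\sigma\tau\norm L^2<1$. From now on, the parameters are as in the theorem.

\subsubsection{Proof of Theorem~\ref{thm:main}}
Define a bounded self-adjoint operator $H$ on $\Z$ and its quadratic form $Q$ by
\begin{align*}
  H(x,y)&=\Bigl(\frac{a}{c\tau}\,x-L^*y,\ \frac1\sigma\,y-Lx\Bigr),\\
  Q(z)&=\ip{Hz}{z}=\frac{a}{c\tau}\norm x^2+\frac1\sigma\norm y^2-2\ip{Lx}{y}.
\end{align*}
Lemma~\ref{lem:R} shows that $R$ decreases $Q$. Proposition~\ref{prop:S} transfers this property from $R$ to $S$, and the theorem is then read off from the proposition.

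\begin{lemma}\label{lem:R}
There is an $\varepsilon>0$ such that
\[
  Q(z)\ \ge\ Q(z)-Q(Rz)\ \ge\ \varepsilon\norm z^2\qquad\text{for all } z\in\Z.
\]
\end{lemma}
\begin{proof}
For $z=(x,y)$ we have
\[
  Q(z)-Q(Rz)=\frac{a(2-c)}{\tau}\norm x^2+\frac{a(2-a)}{\sigma}\norm y^2-2(a+c-ac)\ip{Lx}{y}.
\]
Replacing $\ip{Lx}{y}$ by $\norm L\norm x\norm y$ bounds this from below by a quadratic form in the two real numbers $\norm x$ and $\norm y$. Its matrix has positive diagonal entries and determinant
\[
  \frac{a^2(2-a)(2-c)}{\sigma\tau}-(a+c-ac)^2\norm L^2,
\]
which is positive by \eqref{eq:bound}. This proves the second inequality. Consequently, the sequence $(Q(R^kz))_k$ is nonincreasing. It tends to $0$ because $\norm R<1$. Hence $Q(Rz)\ge0$, which is the first inequality.
\end{proof}

\begin{proposition}\label{prop:S}
Let $A$ be $\mu_1$-monotone and $B^{-1}$ be $\mu_2$-monotone, where $\mu_1,\mu_2\ge0$. For $z,z'\in\Z$, write $Wz=(p,q)$ and $Wz'=(p',q')$. Then
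\begin{multline*}
  Q(z-z')-Q(Sz-Sz')\ \ge\ \varepsilon\norm{(z-Wz)-(z'-Wz')}^2\\
  +2a\mu_1\norm{p-p'}^2+2a\mu_2\norm{q-q'}^2.
\end{multline*}
\end{proposition}
\begin{proof}
Put $w=Wz-Wz'$ and $e=(z-Wz)-(z'-Wz')$. Then $z-z'=w+e$ and $Sz-Sz'=w+Re$, so the left-hand side is
\begin{equation}\label{eq:binomial}
  Q(w+e)-Q(w+Re)=Q(e)-Q(Re)+2\ip{H(e-Re)}{w}.
\end{equation}
By Lemma~\ref{lem:R}, $Q(e)-Q(Re)\ge\varepsilon\norm e^2$. To treat the last term, let $z=(x,y)$ and apply \eqref{eq:resolvent} to \eqref{eq:W}, which gives
\begin{equation}\label{eq:inclusion}
\begin{aligned}
  \frac1aH(z-Sz)&=\Bigl(\frac{x-p}{\tau}-L^*(y-q),\ \frac{y-q}{\sigma}-\frac caL(x-p)\Bigr)\\
  &\in(Ap+L^*q)\times(B^{-1}q-Lp).
\end{aligned}
\end{equation}
Subtract the same relation for $z'$ and take the inner product with $w=(p-p',q-q')$. The terms $\ip{L^*(q-q')}{p-p'}$ and $-\ip{L(p-p')}{q-q'}$ cancel, and monotonicity leaves
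\[
  \frac1a\ip{H(e-Re)}{w}\ge\mu_1\norm{p-p'}^2+\mu_2\norm{q-q'}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar z=(\bar x,\bar y)$ be any solution, so that $S\bar z=W\bar z=\bar z$. Proposition~\ref{prop:S} with $z=z_n$ and $z'=\bar z$ shows that the nonnegative sequence $(Q(z_n-\bar z))_{n\ge1}$ is nonincreasing, hence convergent. Summing over $n$, it also gives
\[
  \sum_{n\ge1}\Bigl(\varepsilon\norm{z_n-Wz_n}^2+2a\mu_1\norm{p_n-\bar x}^2+2a\mu_2\norm{q_{n+1}-\bar y}^2\Bigr)\le Q(z_1-\bar z).
\]
Here $z_n-Wz_n=(x_n-p_n,\,y_{n+1}-q_{n+1})$. Since $x_n-x_{n+1}=c(x_n-p_n)$ and $y_n-y_{n+1}=a(y_n-q_n)$, the choice $\mu_1=\mu_2=0$ proves (a) and (b). If $A$ is strongly monotone, we can take $\mu_1>0$ and obtain $\sum_n\norm{p_n-\bar x}^2<\infty$. Thus the first component of every solution equals $\lim_n p_n$. The same reasoning with $\mu_2>0$ completes the proof of (d).

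For (c), note that $(z_n)$ is bounded by Lemma~\ref{lem:R}, and that $z_{n+1}-z_n\to0$ by (a) and (b). Let $u$ be a weak cluster point of $(z_n)$. Proposition~\ref{prop:S} with $z=z_n$ and $z'=u$ yields
\begin{align*}
  0&\ge Q(z_{n+1}-Su)-Q(z_n-u)\\
   &=\ip{H(z_{n+1}-z_n+u-Su)}{z_{n+1}+z_n-u-Su}.
\end{align*}
Along a subsequence with $z_n\rightharpoonup u$, the first factor tends strongly to $H(u-Su)$ and the second weakly to $u-Su$. Hence $Q(u-Su)\le0$. By Lemma~\ref{lem:R}, $Su=u$, so $u$ is a solution.

If $u$ and $v$ are weak cluster points, then both are solutions, and therefore
\[
  Q(z_n-u)-Q(z_n-v)=\ip{H(v-u)}{2z_n-u-v}
\]
converges. Its limits along subsequences with $z_n\rightharpoonup u$ and $z_n\rightharpoonup v$ are $-Q(u-v)$ and $Q(u-v)$, respectively. Hence $Q(u-v)=0$ and $u=v$. Thus $z_n=(x_n,y_{n+1})$ converges weakly to a solution, and by (b) so does $(x_n,y_n)$.
\end{proof}

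\begin{remark}
The two forms of \cite[Lemma~3.5]{banert} are $Q_1=Q/(2a)$ and $Q_2=Q_1-Q_1\circ R$. The map $R$ is itself an instance of $S$: if $A$ and $B^{-1}$ are the normal cone operators of $\{0\}$, then $W=0$ and $S=R$. Proposition~\ref{prop:S} therefore says that this trivial problem is the worst case for the estimate, and \eqref{eq:bound} is the determinant condition for this trivial problem. This explains the shape of the bound. It does not say that the bound is necessary for convergence.
\end{remark}

\subsection{Application to convex optimization}\label{sec:convex}
Now let $A=\partial F$ and $B=\partial G$, where $F$ and $G$ are proper, convex and lower semicontinuous. Then $B^{-1}=\partial G^*$, with $G^*$ the convex conjugate of $G$ \cite[Corollary~16.30]{bc}. The Lagrangian is
\[
  \Lag(x;y)=\ip{Lx}{y}+F(x)-G^*(y).
\]
The following is \cite[Theorem~3.10]{banert}. We count from $n=1$, since $p_0$ in \eqref{eq:scheme} is an arbitrary starting point.

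\begin{theorem}
For all $z=(x,y)\in\Z$ and $N\ge1$, both
\[
  \min_{1\le n\le N}\bigl[\Lag(p_n;y)-\Lag(x;q_{n+1})\bigr]
  \quad\text{and}\quad
  \Lag\Bigl(\frac1N\sum_{n=1}^Np_n;\,y\Bigr)-\Lag\Bigl(x;\,\frac1N\sum_{n=1}^Nq_{n+1}\Bigr)
\]
are at most $Q(z_1-z)/(2aN)$.
\end{theorem}
\begin{proof}
We may assume that $F(x)$ and $G^*(y)$ are finite, since otherwise both quantities equal $-\infty$. Put $w=Wz_n-z$ and $e=z_n-Wz_n$, so that $z_n-z=w+e$ and $z_{n+1}-z=w+Re$. The inclusion \eqref{eq:inclusion} at $z_n$ provides a subgradient of $F$ at $p_n$ and one of $G^*$ at $q_{n+1}$. Adding the two subgradient inequalities, and then using \eqref{eq:binomial} and Lemma~\ref{lem:R}, we get
\[
  \Lag(p_n;y)-\Lag(x;q_{n+1})\le\frac1a\ip{H(e-Re)}{w}\le\frac{Q(z_n-z)-Q(z_{n+1}-z)}{2a}.
\]
Since $Q\ge0$, the mean of the left-hand side over $n=1,\dots,N$ is at most $Q(z_1-z)/(2aN)$. Both quantities in the statement are bounded by this mean, the second one by the convexity of $F$ and $G^*$.
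\end{proof}

\section{Conclusions and future work}
We have derived the convergence theorem of \cite{banert} from the behavior of the scheme on a problem whose resolvents vanish. The step-size bound is used once, in Lemma~\ref{lem:R}, and monotonicity is used once, in Proposition~\ref{prop:S}. The proof also shows that the iteration map is nonexpansive in the norm $\sqrt Q$.

In \cite{banert} it is asked whether further free parameters can be introduced while convergence is retained. We do not address this question here. The argument suggests looking for other linear maps $R$ with $R^k\to0$, and self-adjoint operators $H$, for which \eqref{eq:inclusion} can still be solved with one evaluation of each resolvent.

\end{document}
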